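# Mobile Edge Caching with Private Demands: An Optimal Auction and Its Exact Scope

Claude

*Autonomous unpublished manuscript*

**Abstract.** A service provider (SP) that sells access to an edge cache rarely knows what its users want or how much they will pay. Cao, Zhang and Poor found the revenue-optimal caching auction when only the payment information is missing: interest sets are public, valuation distributions are regular, and the cache has room for one content. We let each user privately hold both a per-unit valuation and a vector of demands, any entry of which she may overstate or understate. Valuations are assumed to have finite means and to be independent of one another and of the demands. Their distributions are otherwise arbitrary, and demands may be correlated across users. The SP picks delivery qualities from a compact set and may withhold delivery. When the storage technology is $M^\natural$-convex, as it is for divisible contents of any sizes under any capacity, we give an explicit dominant-strategy auction that is optimal among all Bayesian incentive compatible, individually rational mechanisms. It uses no popularity statistics, yet earns as much as an SP that observes all demands. We also prove a converse. Among convex divisible technologies, and among technologies storing whole files of unit size, the $M^\natural$-convex ones are the only ones for which private demands never reduce the optimal revenue.

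**Index Terms.** Content caching, discrete convexity, multidimensional mechanism design, optimal auction, private demands.

## I. Introduction

Storing contents near mobile users shortens delivery and relieves the backhaul. Edge storage is scarce, however, so an SP must decide which contents deserve it and what to charge for them. Both decisions depend on information held by users who act in their own interest.

Cao, Zhang and Poor [1] treated this as an optimal auction problem. Their user $j$ has a private valuation $t_j$ for the contents in a publicly known set $S_j$. Their main theorem states that, for regular distributions, the SP should fill the cache with the content of largest virtual welfare, provided that this welfare is positive, and charge threshold prices.

The public sets are essential to that auction. Take two contents, unit quality, no costs, and three users with valuations uniform on $[0,1]$. Suppose that users 1 and 2 want content 1, user 3 wants content 2, and the valuations are $0.7$, $0.9$ and $0.8$. Then content 1 is cached and user 1 pays $0.4$. If she claims to want both contents, content 1 is still cached and she pays $0.1$. Once users report their own interests, the design problem is multidimensional.

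In this paper we solve that problem, assuming that valuations have finite means and are independent of one another and of the demands, and that the SP may withhold delivery. Our contributions are the following.

- We construct an exactly optimal auction for users with a private valuation and a private demand vector, under any $M^\natural$-convex storage technology (Theorem 1). The cache of [1] is one such technology. No regularity is needed, and truthful reporting is a dominant strategy. The revenue equals the optimum with observed demands, so it is at least that of [1].
- We show that $M^\natural$-convexity is necessary. Every other convex divisible technology, and every other technology for whole unit-size files, has an instance in which private demands strictly lower the optimal Bayesian revenue (Theorem 2).
- For divisible contents under one capacity constraint with linear costs, we compute the allocation by sorting. With one positive quality level and continuous monopoly prices, we also give a formula for the payments (Proposition 3).
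- We compare with [1] in closed form. In its large-market example, the limiting revenue rises by a factor of $49/24$ at the same quality and $32/9$ with individual qualities.

### A. Related Work

Auctions have been used in caching to trade resources among providers [2] and to place contents on user devices [3]. Our starting point is [1], which builds on Myerson [4].

Several of our ingredients are classical. Ironing is due to Myerson [4], its monopoly-pricing interpretation to Bulow and Roberts [5], and its extension to general distributions to Monteiro and Svaiter [6]. Cornelli [7] excludes users of low virtual valuation from a shared good, and Mussa and Rosen [8] screen by quality. These ideas solve the problem with observed demands (Section III-A), and they account for the revenue gain over [1]. What is new here is that this revenue remains attainable with private demand vectors, together with the exact class of technologies for which it does.

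The closest work also solves a relaxation with observed demands and then checks the omitted constraints. Malakhov and Vohra [9] do so for one homogeneous good and capacities that cannot be overstated. Abhishek and Hajek [10] treat single-minded buyers under a hazard rate order. Mishra and Roy [11] derive the optimal mechanism for one-sided matching with a private value and a private acceptable set, in a deterministic dominant-strategy framework. Navabi and Nayyar [12] treat unit demand with nested sets that cannot be overstated. In these papers the demand is a scalar, or else the buyer is simply satisfied or not. Our users consume varying amounts of many shared contents, and one lie can inflate some demands while hiding others.

For a single buyer, Devanur, Haghpanah and Psomas [13] allow a scalar demand to be overstated, and Devanur et al. [14] show that optimal menus for a single-minded buyer can be arbitrarily large. The papers [9], [10], [12]–[14] permit dependence between valuation and demand, which we do not. Cai, Daskalakis and Weinberg [15] give a general algorithmic approach for finite type spaces.

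Our incentive argument uses versions of the substitutes condition and the law of aggregate demand of Hatfield and Milgrom [16]. Our converse is in the spirit of the maximal domain theorem of Gul and Stacchetti [17]. It relies on conjugacy results from discrete convex analysis [18]–[20].

Section II sets up the problem, and Section III designs the auction and proves the converse. Section IV evaluates the revenue, and Section V concludes.

## II. System Model and Problem Formulation

We write $|z|=\sum_{i=1}^m z_i$ for $z\in\mathbb R^m_+$, $z\wedge z'$ for the coordinatewise minimum, and $e_i$ for the $i$-th unit vector.

### A. System Model

There are $m$ contents and $n$ users. The SP caches the first $p_i$ units of content $i$. The vector $p$ lies in a compact set $\mathcal P\subset\mathbb R_+^m$ containing $0$. It costs $r\cdot p+C(p)$, where $r\ge0$ lists the content providers' prices and $C$ is a continuous storage cost. We call $(\mathcal P,C)$ the *technology* and consider two regimes.

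- **Divisible:** $\mathcal P$ and $C$ are convex, and demands lie in $\mathcal D=\mathbb R_+^m$.
- **Whole-file:** $\mathcal P\subset\{0,1\}^m$, and demands lie in $\mathcal D=\{0,1\}^m$.

User $j$ has a private type $(t_j,d_j)\in\mathbb R_+\times\mathcal D$. She wants the first $d_{ji}$ units of content $i$, for example the part of a video that she will watch.

The SP delivers to her an amount $y_{ji}\in[0,p_i]$ at quality $\theta_{ji}\in\Theta$, at a cost of $h(\theta_{ji})y_{ji}$. Here $\Theta\subset\mathbb R_+$ is compact and contains $0$, which means no delivery. The function $h\ge0$ is continuous with $h(0)=0$. If she pays $x_j$, her utility is
$$t_jQ_j-x_j,\qquad Q_j=\sum_{i}\theta_{ji}\min\{y_{ji},d_{ji}\}.$$

**Assumption 1.** The valuations $t_1,\dots,t_n$ and the demand profile $(d_1,\dots,d_n)$ are mutually independent, and $\mathbb E[t_j]<\infty$ for all $j$.

This assumption is in force throughout. It places no restriction on the joint distribution of the demands.

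The model of [1] is the divisible case with $\mathcal P=\{p\ge0:|p|\le1\}$ and $C=0$. There $d_j$ is the known indicator vector of $S_j$, and all interested users are served at one quality $\theta$.

### B. Problem Formulation for Auction Mechanism Design

Let the type of user $j$ range over a Borel set $T_j\times D_j$ carrying its distribution. A mechanism maps reported types, measurably and possibly at random, to $(p,y,\theta,x)$. We require payments to be integrable, with finite interim expectations. Under truthful reporting the expected revenue is
$$\mathrm{ER}=\mathbb E\Big[\sum_jx_j-r\cdot p-C(p)-\sum_{j,i}h(\theta_{ji})y_{ji}\Big].$$

Let $v_j(\tau,d';t,d)$ be the expected utility of user $j$, conditional on her type being $(t,d)$, when she reports $(\tau,d')$ and the others are truthful. Incentive compatibility (IC) and individual rationality (IR) require
$$v_j(t,d;t,d)\ge v_j(\tau,d';t,d),\qquad v_j(t,d;t,d)\ge0 \tag{1}$$
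for all $j$, all $t,\tau\in T_j$ and all $d,d'\in D_j$. We denote by $\mathrm{OPT}$ the supremum of $\mathrm{ER}$ subject to (1).

An SP that observes the demands needs (1) only for $d'=d$. We call this relaxation the *public problem* and denote its value by $\mathrm{OPT}_{\rm pub}$. Clearly $\mathrm{OPT}\le\mathrm{OPT}_{\rm pub}$.

## III. Optimal Auction Design

We begin with the public problem (Proposition 1). We then study how the cache responds to one user's report (Proposition 2) and deduce that the same auction solves the private problem (Theorem 1). After showing how to compute it (Proposition 3), we prove that the condition on the technology cannot be weakened (Theorem 2).

### A. Optimal Auction with Observed Demands

For $z\ge0$, let $\pi_j(z)$ be the least maximizer of $(s-z)\Pr(t_j\ge s)$ over $s\ge z$. This is the monopoly price at unit cost $z$. Define
$$\bar c_j(t)=\text{Lebesgue measure of }\{z\ge0:\pi_j(z)\le t\}.$$
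This function plays the role of the positive part of the ironed virtual valuation. For a bounded nondecreasing $a:\mathbb R_+\to\mathbb R_+$, put
$$X[a](t)=t\,a(t)-\int_0^ta(s)\,\mathrm ds .$$

**Lemma 1.** *The function $\bar c_j$ is well defined and nondecreasing, and $0\le\bar c_j(t)\le t$. For every $a$ as above:*

*(i) $X[a]\ge0$, and $t\,a(\tau)-X[a](\tau)\le\int_0^ta$ for all $t,\tau\ge0$, with equality at $\tau=t$.*

*(ii) $\mathbb E\,X[a](t_j)\le\mathbb E[\bar c_j(t_j)a(t_j)]$, with equality if $a=b\circ\bar c_j$ for a nondecreasing $b$ with $b(0)=0$.*

*Proof.* See Appendix A. ∎

For $z\ge0$, let $g(z)=\max_{\theta\in\Theta}\{\theta z-h(\theta)\}$, and let $\vartheta(z)$ be the least maximizer. Both functions are nondecreasing and vanish at $0$. Moreover $\vartheta(z)=0$ exactly when $g(z)=0$. Define the *score* of user $j$ and the virtual welfare by
$$\lambda_j=g(\bar c_j(t_j)),\qquad W(p)=\sum_j\lambda_j\,|p\wedge d_j|-r\cdot p-C(p),$$
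and let $W^*=\max_{p\in\mathcal P}W(p)$.

**Lemma 2.** *Every mechanism feasible for the public problem satisfies*
$$\begin{aligned}\mathbb E[W^*]-\mathrm{ER}={}&\sum_j\mathbb E\big[\bar c_j(t_j)Q_j-x_j\big]+\mathbb E\big[W^*-W(p)\big]\\&+\sum_{j,i}\mathbb E\big[\lambda_j\min\{p_i,d_{ji}\}-\bar c_j(t_j)\theta_{ji}\min\{y_{ji},d_{ji}\}+h(\theta_{ji})y_{ji}\big].\end{aligned}\tag{2}$$
*The $j$-th term of the first sum is nonnegative even conditionally on $d_j$. All the other integrands are nonnegative pointwise.*

*Proof.* See Appendix B. ∎

**The auction $\mathcal M^*$.** Given any reports in $\mathbb R_+\times\mathcal D$, the SP proceeds as follows.

1. It caches $p^*$, the lexicographically largest maximizer of $W$.
2. It delivers $p^*\wedge d_j$ to user $j$ at quality $\vartheta(\bar c_j(t_j))$.
3. It charges her $x_j^*=X[a_j](t_j)$. Here $a_j(\tau)=\vartheta(\bar c_j(\tau))\,|p^*(\tau)\wedge d_j|$, and $p^*(\tau)$ is the outcome of step 1 with $t_j$ replaced by $\tau$.

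**Proposition 1.** *For every technology, $\mathcal M^*$ solves the public problem, and $\mathrm{OPT}_{\rm pub}=\mathbb E[W^*]$.*

*Proof.* Fix all demands and all valuations except $t_j$. Let $p,p'$ be the cache vectors when user $j$ has scores $\lambda<\lambda'$. Adding their optimality inequalities gives $(\lambda'-\lambda)(|p'\wedge d_j|-|p\wedge d_j|)\ge0$. Hence $a_j=b\circ\bar c_j$ with $b$ nondecreasing and $b(0)=0$.

Lemma 1(i) now gives feasibility. By Lemma 1(ii) and independence, the first sum in (2) vanishes. The remaining terms vanish by steps 1 and 2. So $\mathcal M^*$ attains the upper bound $\mathbb E[W^*]$ of Lemma 2. ∎

### B. Optimal Auction with Private Demands

Give each $p\in\mathcal P$ the extra coordinate $p_0=-|p|$, and set $e_0=0$.

**Definition 1** ([18], [19]). The technology is *$M^\natural$-convex* if the following holds. For all $p,p'\in\mathcal P$ and $i\in\{0,\dots,m\}$ with $p_i>p'_i$, there is $k\in\{0,\dots,m\}$ with $p_k<p'_k$ such that
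$$\tilde p=p-\alpha(e_i-e_k),\qquad\tilde p'=p'+\alpha(e_i-e_k)$$
lie in $\mathcal P$ and satisfy $C(\tilde p)+C(\tilde p')\le C(p)+C(p')$. This is required for $\alpha=1$ in the whole-file regime, and for all sufficiently small $\alpha>0$ in the divisible regime.

The basic example is a cache of capacity $B$ holding divisible contents of lengths $\ell_i$:
$$\mathcal P=\{p:0\le p\le\ell,\ |p|\le B\},\tag{3}$$
with $C$ zero or separable convex. With $p_0$ included, this set is a box intersected with the hyperplane $\sum_{i=0}^mp_i=0$. So an index $k$ with $p_k<p'_k$ exists, and any such index works. The case $B=\ell_1=\dots=\ell_m=1$ is the cache of [1].

Further examples are polymatroids, such as nested storage quotas, and matroids in the whole-file regime. In that regime the definition says that $-C$ is a gross substitutes function [18].

Fix the reports of everyone except user $j$. Let $p(\lambda,d)$ be the cache vector when she has score $\lambda$ and reports demand $d$, and let $y(\lambda,d)=p(\lambda,d)\wedge d$.

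**Proposition 2.** *Suppose that the technology is $M^\natural$-convex. For all $d,d'\in\mathcal D$ and $0<\lambda\le\lambda'$:*

*(i) $y(\lambda,d)\le y(\lambda',d)$ coordinatewise.*

*(ii) $|y(\lambda,d')\wedge d|\le|y(\lambda,d)|$.*

*Proof.* We first derive an exchange inequality. Let $p=p(\lambda,d)$ and $p'=p(\lambda',d')$, and suppose that $p_i>p'_i$ for some $i\in\{0,\dots,m\}$. Take $k,\tilde p,\tilde p'$ from Definition 1. In the divisible regime, choose $\alpha\le\min\{p_i-p'_i,\,p'_k-p_k\}$ so small that no entry of $d$ or $d'$ lies strictly between a coordinate and its modified value. In the whole-file regime $\alpha=1$ has both properties.

Let $R$ be $W$ without the term of user $j$. It equals $-C$ plus a separable concave function. In each coordinate, the two modified values lie between the two original values and have the same sum. Therefore
$$R(\tilde p)+R(\tilde p')\ge R(p)+R(p').$$

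Neither $\tilde p$ nor $\tilde p'$ improves on the maximizer from which it was obtained. They move in opposite nonzero directions, so one of them is lexicographically larger than its origin and must be strictly worse. It follows that
$$\lambda\big(|\tilde p\wedge d|-|p\wedge d|\big)+\lambda'\big(|\tilde p'\wedge d'|-|p'\wedge d'|\big)<0 .$$
Write $[\cdot]$ for an indicator, taken to be zero when its index is $0$. Dividing by $\alpha$ gives
$$\lambda[p_i\le d_i]-\lambda'[p'_i<d'_i]\;>\;\lambda[p_k<d_k]-\lambda'[p'_k\le d'_k],\qquad\text{where }p_k<p'_k.\tag{4}$$

*Part (i).* Take $d'=d$, and suppose that $p'_i<\min\{p_i,d_i\}$ for some $i\ge1$. The left side of (4) is then at most $\lambda-\lambda'$. The right side is at least $\lambda-\lambda'$, because $p'_k\le d_k$ implies $p_k<d_k$. This contradiction proves (i).

*Part (ii).* Take $\lambda'=\lambda$, and assume first that $d'\le d$. The right side of (4) is nonnegative, so the left side is positive. Thus, for every $i\in\{0,\dots,m\}$,
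$$p_i>p'_i\quad\Longrightarrow\quad i\ne0\ \text{ and }\ d'_i\le p'_i<p_i\le d_i.\tag{5}$$
This gives $p\wedge d'\le p'\wedge d'$. It also gives $p_0\le p'_0$, that is, $|p|\ge|p'|$. Moreover, for each $i\ge1$,
$$\min\{p_i,d_i\}-\min\{p'_i,d'_i\}\ge p_i-p'_i .$$
When $p_i>p'_i$, this follows from (5). Otherwise the left side is at least $\min\{p_i,d_i\}-\min\{p'_i,d_i\}\ge p_i-p'_i$. Summing over $i$, we conclude that
$$y(\lambda,d)\wedge d'\le y(\lambda,d')\quad\text{and}\quad|y(\lambda,d')|\le|y(\lambda,d)|\qquad\text{whenever }d'\le d.\tag{6}$$

For arbitrary $d,d'$, put $d''=d\wedge d'$. Apply the first part of (6) to $d''\le d'$ and the second to $d''\le d$:
$$|y(\lambda,d')\wedge d|=|y(\lambda,d')\wedge d''|\le|y(\lambda,d'')|\le|y(\lambda,d)|.\qquad∎$$

**Theorem 1.** *Suppose that Assumption 1 holds and that the technology is $M^\natural$-convex. In $\mathcal M^*$, reporting both the valuation and the demand vector truthfully is a dominant strategy. Payments and truthful utilities are nonnegative at every profile. The auction maximizes $\mathrm{ER}$ among all randomized mechanisms satisfying (1), and*
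$$\mathrm{OPT}=\mathrm{OPT}_{\rm pub}=\mathbb E\Big[\max_{p\in\mathcal P}\Big\{\sum_jg(\bar c_j(t_j))\,|p\wedge d_j|-r\cdot p-C(p)\Big\}\Big].$$

*Proof.* Fix the other reports. Let user $j$ have type $(t,d)$ and consider a report $(\tau,d')$. For $s\ge0$ write $\lambda(s)=g(\bar c_j(s))$ and $\theta(s)=\vartheta(\bar c_j(s))$. Split her allocation under the demand report $d'$ into a useful part and a wasted part:
$$a^{\rm u}(s)=\theta(s)\,\big|y(\lambda(s),d')\wedge d\big|,\qquad a^{\rm w}(s)=\theta(s)\,\big|(y(\lambda(s),d')-d)^+\big|.$$
Both vanish where $\lambda(s)=0$, and both are nondecreasing by Proposition 2(i). Her allocation under the true demand is $a(s)=\theta(s)|y(\lambda(s),d)|$. Proposition 2(ii) gives $a^{\rm u}\le a$.

Since $X$ is linear, the report $(\tau,d')$ costs her $X[a^{\rm u}](\tau)+X[a^{\rm w}](\tau)$. By Lemma 1(i), her utility is
$$t\,a^{\rm u}(\tau)-X[a^{\rm u}](\tau)-X[a^{\rm w}](\tau)\;\le\;\int_0^ta^{\rm u}\;\le\;\int_0^ta .$$
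The last integral is her truthful utility, and it is nonnegative. Payments are nonnegative by Lemma 1(i).

Hence $\mathcal M^*$ satisfies (1). By Proposition 1 it earns $\mathrm{OPT}_{\rm pub}\ge\mathrm{OPT}$, which completes the proof. ∎

**Remark 1.** For $\theta\in\Theta$, the auction of [1] is feasible for the public problem. So for every $n$ and every profile of interest sets, $\mathcal M^*$ earns at least as much in expectation, without being told the sets. Unlike that auction, it may leave an interested user unserved. Such a user has score zero and is treated exactly as if she had requested nothing. Note also that $\mathcal M^*$ never uses the distribution of the demands.

**Remark 2.** The equality $\mathrm{OPT}=\mathrm{OPT}_{\rm pub}$ can fail if valuations depend on demands. Take the cache of [1] with two contents, no costs and $\Theta=\{0,1\}$. Let a single user have type $(1,(1,0))$ or $(2,(1,1))$ with equal probabilities. Then $\mathrm{OPT}_{\rm pub}=3/2$. With private demands, suppose that the first type receives an expected useful amount $a$. She pays at most $a$, so the second type can secure utility $a$ and pays at most $2-a$. Thus $\mathrm{OPT}\le1$.

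We next compute the auction for technology (3) with $C=0$. Cut each content at the reported demand levels, which produces at most $m(n+1)$ pieces. The *weight* of a piece of content $i$ is the total score of the users demanding it, minus $r_i$.

To price user $j$, remove her score from all weights. Lay the pieces that she demands end to end in order of decreasing weight, and let $\phi_j(u)$ be the weight at position $u$. Define $\beta_j(u)$ likewise from the positive parts of the weights of the other pieces, and extend it by zero. Put
$$\gamma_j(u)=\big(\beta_j(B-u)-\phi_j(u)\big)^+ .$$

**Proposition 3.** *Consider technology (3) with $C=0$. The vector $p^*$ is obtained by filling the cache with the pieces of nonnegative weight in order of decreasing weight, breaking ties by content index and then by position. If $\Theta=\{0,\theta\}$ with $\theta>0$ and $\pi_j$ is continuous, a user with $\lambda_j>0$ pays*
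$$x_j^*=\theta\int_0^{|p^*\wedge d_j|}\pi_j\Big(\frac{h(\theta)+\gamma_j(u)}{\theta}\Big)\,\mathrm du .\tag{7}$$

*Proof.* Weights are nonincreasing along each content. Hence the requirement to cache prefixes can be dropped without changing the optimal value. What remains is a fractional knapsack problem, and the stated rule gives its lexicographically largest solution.

For the same reason, $N(\lambda)=|y(\lambda,d_j)|$ maximizes the concave function $\int_0^u(\lambda+\phi_j)+\int_0^{B-u}\beta_j$ over $0\le u\le\min\{B,|d_j\wedge\ell|\}$. For all but finitely many $u$ in this range and all $\lambda>0$, we therefore have $N(\lambda)>u$ if $\lambda>\gamma_j(u)$, and $N(\lambda)<u$ if $\lambda<\gamma_j(u)$.

Put $z=(h(\theta)+\gamma_j(u))/\theta$. The score at valuation $\tau$ is $(\theta\bar c_j(\tau)-h(\theta))^+$. So the set $\{\tau:a_j(\tau)>\theta u\}$ lies between $\{\bar c_j>z\}$ and $\{\bar c_j\ge z\}$, and equals the former if $z=0$. By (11) in Appendix A and continuity, its infimum is $\pi_j(z)$. Formula (10) there gives (7). ∎

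The integrand in (7) is a step function with $O(mn)$ steps, so each payment needs one sort and $O(mn)$ evaluations of $\pi_j$. Each unit is sold at the monopoly price for its delivery cost plus the virtual welfare that it displaces.

### C. Necessity of $M^\natural$-Convexity

Define
$$\Psi(w_0,\dots,w_m)=\max_{p\in\mathcal P}\Big\{\sum_{i=0}^mw_ip_i-C(p)\Big\}.$$
This function is convex and Lipschitz, and it is unchanged when a constant is added to all its arguments. We use one published fact: *if $\Psi$ is submodular on $\mathbb R^{m+1}$, then the technology is $M^\natural$-convex.*

In the divisible regime, this follows from the conjugacy between closed proper M-convex and L-convex functions [19]. In the whole-file regime, it follows from [20, Theorem 1]: a set function with nonempty domain is $M^\natural$-concave if and only if its conjugate is submodular. The exchange axiom used there is equivalent to Definition 1 [18, Ch. 6].

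**Lemma 3.** *If the technology is not $M^\natural$-convex, there are $\varepsilon>0$, $\omega\in\mathbb R^m$ and $d,d'\in\mathcal D$ such that*
$$\omega\cdot p+\varepsilon|p\wedge d|-C(p)\qquad\text{and}\qquad\omega\cdot p+\varepsilon|p\wedge d'|-C(p)\tag{8}$$
*have unique maximizers $\hat p$ and $\hat p'$ on $\mathcal P$, and the vectors $\hat y=\hat p\wedge d$ and $\hat y'=\hat p'\wedge d'$ satisfy*
$$\Delta:=|\hat y'\wedge d|-|\hat y|>0 .$$

*Proof.* Since $\Psi$ is not submodular, it has a positive mixed difference in two coordinates $i\ne k$, which we name so that $k\ne0$. With $f_0,\dots,f_m$ the unit vectors of $\mathbb R^{m+1}$, there are $\sigma,\varepsilon>0$ such that
$$\Psi(v+\sigma f_i+\varepsilon f_k)-\Psi(v+\varepsilon f_k)>\Psi(v+\sigma f_i)-\Psi(v)$$
for all $v$ in some nonempty open set.

The function $\Psi$ is differentiable almost everywhere. By Fubini's theorem, we may choose $v$ so that it is differentiable at both $v+sf_i$ and $v+sf_i+\varepsilon f_k$ for almost every $s$. Writing both sides as integrals over $s$, we find such a pair of points where $\partial_i\Psi$ is strictly larger at the second. At a point of differentiability, the maximizer is unique and equals the gradient.

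Shift the two points so that their $0$-th coordinate is zero. We obtain $w\in\mathbb R^m$ such that $w\cdot p-C(p)$ has a unique maximizer $p^-$, the function $(w+\varepsilon e_k)\cdot p-C(p)$ has a unique maximizer $p^+$, and $p^+_i>p^-_i$. Adding the two strict optimality inequalities also gives $p^+_k>p^-_k$.

Let $M$ be the largest entry of any vector in $\mathcal P$. Put $I=\{i,k\}$ if $i\ne0$, and $I=\{1,\dots,m\}$ if $i=0$. Define
$$\omega=w+\varepsilon e_k-\varepsilon\mathbf 1_I,\qquad d^+=M\mathbf 1_I,$$
and let $d^-$ be $d^+$ with its $k$-th entry replaced by $p^-_k$. Both demands lie in $\mathcal D$.

For the demand $d^+$, the objective in (8) is $(w+\varepsilon e_k)\cdot p-C(p)$, whose unique maximizer is $p^+$. For $d^-$ it is $w\cdot p-C(p)+\varepsilon\min\{p_k,p_k^-\}$, whose unique maximizer is $p^-$.

*Case 1: $i\ne0$.* Take $d=d^-$ and $d'=d^+$, an overstatement. Then $\Delta=p_i^+-p_i^->0$.

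*Case 2: $i=0$.* Take $d=d^+$ and $d'=d^-$, an understatement. Then $\Delta=|p^-|-|p^+|=p_0^+-p_0^->0$. ∎

**Theorem 2.** *In either regime, $\mathrm{OPT}=\mathrm{OPT}_{\rm pub}$ holds for all $n,r,\Theta,h$ and all priors satisfying Assumption 1 if and only if the technology is $M^\natural$-convex. Otherwise a strict gap occurs with $\Theta=\{0,1\}$, $h=0$ and $m+1$ users, of whom $m$ have known types and one has four possible types.*

*Proof.* Sufficiency is Theorem 1. For necessity, take the objects of Lemma 3 and the bound $M$ from its proof. Let $\Theta=\{0,1\}$ and $h=0$, so that $g(z)=z$.

For each content $l$, set $r_l=\max\{-\omega_l,0\}$, and introduce a user with known valuation $\max\{\omega_l,0\}$ and known demand $Me_l$. Her score equals her valuation. Next choose
$$L=2\varepsilon,\qquad H>\max\{L,\,LmM/\Delta\},\qquad\eta=\frac{\varepsilon}{H-\varepsilon}\in(0,1).$$
The last user has valuation $H$ with probability $\eta$ and $L$ otherwise. Independently, her demand is $d$ or $d'$ with equal probabilities. Her monopoly price is $L$ for $z\le\varepsilon$ and $\max\{H,z\}$ for $z>\varepsilon$. Thus $\bar c(L)=\varepsilon$ and $\bar c(H)=H$. When her valuation is $L$, the virtual welfare is the corresponding function in (8).

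Suppose that a sequence of mechanisms satisfying (1) has $\mathrm{ER}\to\mathrm{OPT}_{\rm pub}$. Then every term of (2) tends to zero.

*Allocations.* Condition on the type $(L,d)$. By compactness and uniqueness of the maximizer, the cache vector converges in probability to $\hat p$. Since her score is $\varepsilon>0$, the last sum in (2) forces her vector $(\theta_l\min\{y_l,d_l\})_l$ to converge in mean to $\hat y$. In the same way, at the type $(L,d')$ the vector $(\theta_l\min\{y_l,d'_l\})_l$ converges in mean to $\hat y'$.

*Payments.* Fix either demand. Let $U_L,U_H$ be her truthful interim utilities, and let $a_L$ be the expectation of $Q$ at valuation $L$. Using $(1-\eta)(L-\varepsilon)=\eta(H-L)$, her term in the first sum of (2), conditional on this demand, equals
$$U_L+\eta\big[U_H-U_L-(H-L)a_L\big].$$
IR makes $U_L$ nonnegative and IC makes the bracket nonnegative, so both tend to zero. Hence the truthful utility of type $(H,d)$ tends to $(H-L)|\hat y|$. Also, the expected payment of type $(L,d')$ tends to $L|\hat y'|$.

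Now let type $(H,d)$ report $(L,d')$. Because $\theta_l\in\{0,1\}$, we have $\theta_l\min\{y_l,d_l\}\ge\min\{\theta_l\min\{y_l,d'_l\},d_l\}$. In the limit, IC therefore gives
$$(H-L)|\hat y|\ge H|\hat y'\wedge d|-L|\hat y'| .$$
Thus $H\Delta\le L(|\hat y'|-|\hat y|)\le LmM$, contrary to the choice of $H$. So $\mathrm{OPT}<\mathrm{OPT}_{\rm pub}$. ∎

## IV. Numerical Results

The figures in this section are evaluated from formulas, not simulated. We use the large-market setting of [1], with its cache and with $m$ and $r$ fixed. Valuations are i.i.d. and regular, with lowest value $\underline a$. Interest sets are i.i.d. and independent of the valuations. Let $\Omega_i$ be the set of users who want content $i$, and let $q$ be the largest probability with which a content is wanted.

For $\{0,1\}$-valued demands, $W$ is linear on this cache. Theorem 1 therefore gives
$$\mathrm{OPT}=\mathbb E\Big[\max_i\Big(\sum_{j\in\Omega_i}\lambda_j-r_i\Big)^+\Big].$$
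The auction of [1], supplied with the true sets, earns the same expression with $\lambda_j$ replaced by $\theta c(t_j)-h(\theta)$. Here $c$ is Myerson's virtual valuation, whose mean is $\underline a$. By the law of large numbers in $L^1$, the two revenues per user converge respectively to
$$q\,\mathbb E[g(\bar c(t))]\qquad\text{and}\qquad q\,(\theta\underline a-h(\theta))^+ .\tag{9}$$

First take the parameters with which [1] studies delivery quality: valuations uniform on $[1,4]$, $h(\theta)=0.1\theta^2$ and $q=0.7$. Then $\bar c(t)=(2t-4)^+$ on $[1,4]$, and (9) gives the following limits.

| Auction | Interest sets | Revenue per user | Ratio |
|---|---|---|---|
| [1], at its best quality $\theta=5$ | public | 1.75 | $1$ |
| $\mathcal M^*$, $\Theta=\{0,5\}$ | private | 3.57 | $49/24$ |
| $\mathcal M^*$, $\Theta=\{0,40/3\}$ | private | 5.53 | $256/81$ |
| $\mathcal M^*$, $\Theta=[0,20]$ | private | 6.22 | $32/9$ |

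Next take exponential valuations of mean one and $h(\theta)=\kappa\theta^2$. Given the sets, $Z_i=\sum_{j\in\Omega_i}c(t_j)$ has mean zero and variance $|\Omega_i|$. For nonempty $\Omega_i$,
$$\theta Z_i-|\Omega_i|\kappa\theta^2\le\frac{Z_i^2}{4\kappa|\Omega_i|}.$$
So the auction of [1] earns at most $m/(4\kappa)$, whatever $n$ and $\theta$ are. With $\Theta=\{0,1/\kappa\}$, the mean score in $\mathcal M^*$ is $e^{-2}/\kappa$. By Jensen's inequality, $\mathcal M^*$ earns at least $nqe^{-2}/\kappa-\max_ir_i$, which grows linearly in $n$ when $q>0$.

## V. Conclusion

We have found the revenue-optimal caching auction for users with private valuations and private demand vectors, when valuations are independent of one another and of the demands and the storage technology is $M^\natural$-convex. The auction is truthful in dominant strategies and loses nothing by having to ask for the demands. In the two storage regimes considered, no other technology has this property for all instances. We have not determined the optimal auction when valuations depend on demands, or the size of the loss for other technologies.

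## Appendix A: Proof of Lemma 1

We drop the index $j$ and write $G(s)=\Pr(t\ge s)$. On $[z,\infty)$, the function $(s-z)G(s)$ is nonnegative and upper semicontinuous. It tends to zero at infinity because $\mathbb E[t]<\infty$. Hence it has a least maximizer $\pi(z)\ge z$. Call the maximum $\rho(z)$.

Suppose that $z<z'$ but $s'=\pi(z')<s=\pi(z)$. Then $(s-z)G(s)>(s'-z)G(s')$ and $(s'-z')G(s')\ge(s-z')G(s)$. Adding these gives $(z'-z)(G(s)-G(s'))>0$, which is impossible. So $\pi$ is nondecreasing. The stated properties of $\bar c$ follow from its definition and from $\pi(z)\ge z$.

Part (i) follows from monotonicity of $a$ and the identities
$$X[a](t)=\int_0^t\big(a(t)-a(s)\big)\mathrm ds,\qquad\int_0^ta-t\,a(\tau)+X[a](\tau)=\int_\tau^t\big(a(s)-a(\tau)\big)\mathrm ds .$$

For (ii), note that $\rho(z)=\sup_{s\ge0}(s-z)G(s)$. So $\rho$ is convex and Lipschitz, with subgradient $-G(\pi(z))$ at $z$. Also $\rho(z)\le\mathbb E(t-z)^+\to0$ as $z\to\infty$. Therefore
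$$\rho(z)=\int_z^\infty G(\pi(u))\,\mathrm du=\mathbb E\big(\bar c(t)-z\big)^+ .$$

For $u\ge0$, each nonempty level set $A_u=\{a>u\}$ is a ray, and $a=\int_0^\infty\mathbf 1_{A_u}\,\mathrm du$. Applying $X$ to each indicator gives
$$X[a](t)=\int_0^{a(t)}\inf A_u\;\mathrm du .\tag{10}$$
It thus suffices to compare $s\Pr(t\in A)$ with $\mathbb E[\bar c(t)\mathbf 1_A(t)]$ for a ray $A$ with infimum $s$.

Put $z=\bar c(s)\le s$. Then $\bar c\ge z$ on $A$ and $\bar c\le z$ off $A$. Hence
$$(s-z)\Pr(t\in A)\le\rho(z)=\mathbb E\big[(\bar c(t)-z)\mathbf 1_A(t)\big],$$
which proves the inequality in (ii).

If $a=b\circ\bar c$ with $b$ nondecreasing and $b(0)=0$, each nonempty level set $A$ has one of the forms
$$\{\bar c>z\}=\bigcup_{u>z}[\pi(u),\infty)\quad(z\ge0),\qquad\{\bar c\ge z\}=\bigcap_{0\le u<z}[\pi(u),\infty)\quad(z>0).\tag{11}$$
In both cases $\mathbb E[(\bar c(t)-z)\mathbf 1_A(t)]=\rho(z)$. Let $u\downarrow z$ in the first case and $u\uparrow z$ in the second. Then $\pi(u)\to s=\inf A$ and $G(\pi(u))\to\Pr(t\in A)$. The identity $(\pi(u)-u)G(\pi(u))=\rho(u)$ becomes $(s-z)\Pr(t\in A)=\rho(z)$ in the limit. This proves equality. ∎

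## Appendix B: Proof of Lemma 2

Identity (2) follows by substituting the definitions of $W$, $Q_j$ and $\mathrm{ER}$. Clearly $W^*\ge W(p)$. Since $h\ge0$, $\lambda_j\ge0$ and $y_{ji}\le p_i$,
$$\bar c_j(t_j)\theta_{ji}\min\{y_{ji},d_{ji}\}-h(\theta_{ji})y_{ji}\le\big(\bar c_j(t_j)\theta_{ji}-h(\theta_{ji})\big)\min\{y_{ji},d_{ji}\}\le\lambda_j\min\{p_i,d_{ji}\}.$$

For the first sum, condition on $d_j=d$. Let $a(\tau)$ and $\xi(\tau)$ be the expectations of $Q_j$ and $x_j$ under the report $(\tau,d)$. By Assumption 1, they do not depend on the true valuation. The function $a$ is bounded because $\Theta$ and $\mathcal P$ are compact. For $t\in\mathbb R$ define
$$U(t)=\max\Big\{0,\ \sup_{\tau\in T_j}\big[t\,a(\tau)-\xi(\tau)\big]\Big\}.$$

By IC and IR, $U(t)=t\,a(t)-\xi(t)$ on $T_j$. So $U$ is finite, convex, nondecreasing and Lipschitz, and $a(t)$ is a subgradient at each $t\in T_j$. Extend $a$ to $\mathbb R_+\setminus T_j$ by the right derivative of $U$. The extension is bounded and nondecreasing, and $U(t)=U(0)+\int_0^ta$. Hence, on $T_j$,
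$$\xi(t)=X[a](t)-U(0)\le X[a](t).$$
Conditioning on $d_j$ does not change the distribution of $t_j$. Lemma 1(ii) therefore gives $\mathbb E[x_j\mid d_j]\le\mathbb E[\bar c_j(t_j)Q_j\mid d_j]$. ∎
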